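# Monte Carlo Tree Search within Θ(H² log A) of the Oracle Simple Regret Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Boltzmann Tree Search (BTS) and Decaying Entropy Tree Search (DENTS) have expected simple regret at most $C\exp(-kn)$ after $n$ trials, for some unspecified $k>0$. We determine, up to a universal constant, how large an exponent a planner can guarantee in terms of the difficulty of the problem. We introduce Cover-and-Witness Tree Search (CWTS), an anytime, polynomial-time algorithm with no parameters to tune. On every finite MDP with horizon $H$ and $A$ actions it achieves $k=\Omega(1/(T H^2\log A))$, where $T$ extends the sum of inverse squared gaps from bandits to MDPs. We prove a matching lower bound. On MDPs with noisy win/loss outcomes, a variant comes within a factor $O(H^2\log A)$ of the best fixed search policy chosen with full knowledge of the MDP, and this factor is also optimal. In contrast, there is an MDP on which every tuning of BTS and DENTS has exponent $O(A^{1-H}/T)$.

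## 1 Introduction

When a Markov Decision Process (MDP) is available through a simulator, Monte-Carlo Tree Search (MCTS) plans by running trials and then recommending a policy. Only the recommendation is executed, so a planner is judged by how fast the loss of its recommendation, the *simple regret*, falls with the number of trials.

Painter, Baioumy, Hawes and Lacerda [1] showed that Boltzmann search policies combined with Bellman backups make this loss decay exponentially. Their main result [1, Theorem 4.2] gives constants $C,k>0$ for which DENTS has expected simple regret at most $C\exp(-kn)$, and shows that its root value estimate converges in probability. It does not say how large $k$ is. For bandits with $A$ arms, the best exponent that can be guaranteed is of order $1/(T\log A)$, where $T$ is the sum of inverse squared gaps [5, 6]. We know of no counterpart for MDPs with unknown stochastic transitions.

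This work supplies one. The bandit result suggests a loss of $\log(A^H)=H\log A$, but the correct loss is $H^2\log A$. The extra factor arises because rarely reached states can hold a separate identification problem at each depth.

Our contributions are: (1) showing that no tuning of BTS or DENTS avoids a loss exponential in $H$; (2) introducing CWTS, which has an explicit exponent $\Omega(1/(TH^2\log A))$ on every finite MDP, together with guarantees at all accuracies simultaneously; (3) showing that a variant competes with an oracle search policy up to the same factor; and (4) proving that no algorithm improves this factor in either comparison.

## 2 Background

### 2.1 Markov Decision Processes

As in [1], states are identified with their histories, so a finite-horizon MDP $\mathcal M$ is a finite tree. It has root $s_0$ and $S$ states, including leaves. Each non-terminal state has at most $A\ge2$ actions, and each trajectory contains at most $H\geq 1$ actions. Every transition in the tree has positive probability. A trajectory ends at a leaf $\tau$, whose total return is scaled so that $R(\tau)\in[0,1]$. Throughout,

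$$K=A^H,\qquad L=H\log_2A .$$

Let $p_s(\tau)$ be the product of the transition probabilities from $s$ to a descendant $\tau$, and let $\rho(s)=p_{s_0}(s)$. For a policy $\mu$ started at $s$, let $\mu(\tau)$ be the corresponding product of action probabilities. Then

$$V^\mu(s)=\sum_\tau\mu(\tau)p_s(\tau)R(\tau).$$

In this *sequence form* [21], policies make up a polytope. Drawing a policy at random averages the vectors $\mu(\cdot)$, and every policy is a mixture of deterministic ones. We reserve $\pi$ for deterministic policies, and write $u$ for the uniform policy, which has $u(\tau)\ge1/K$. Optimal values are $V^*$ and $Q^*$, and the gap of an action is $G(s,a)=V^*(s)-Q^*(s,a)$.

### 2.2 Monte-Carlo tree search

A *trial* simulates one trajectory from $s_0$. The planner knows $A$ and $H$, and discovers states, action sets and returns by visiting them. We write $N(\cdot)$ for visit counts. Bellman backups with the empirical probabilities $N(s')/N(s,a)$ give estimates $\hat V$ and $\hat Q$.

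**BTS and DENTS.** With probability $\min(1,\epsilon/\log(e+N(s)))$, DENTS acts uniformly at $s$. Otherwise it picks $a$ with probability proportional to

$$\exp\Big(\big(\hat Q(s,a)+\beta(N(s))\,\mathcal H_Q(s,a)\big)/\alpha\Big).$$

Here $\alpha,\epsilon>0$, the function $\beta\ge0$ is bounded, and $\mathcal H_Q(s,a)$ is the backed-up entropy of the search policy after $(s,a)$. New nodes are initialised by constants or rollouts. The recommendation maximises $\hat Q$. BTS is the case $\beta=0$.

### 2.3 Simple regret

Let $\mathrm{reg}(s,\pi)=V^*(s)-V^\pi(s)$, and let $\psi^n$ be the policy recommended after $n$ trials. We may take $\psi^n$ to be deterministic, by sampling it if necessary. The *exponent* of an algorithm is

$$k_{\rm alg}(\mathcal M)=\liminf_{n\to\infty}-\tfrac1n\log\mathbb E\,\mathrm{reg}(s_0,\psi^n).$$

**Complexity.** For $\varepsilon\in(0,1]$, define

$$T_s(\varepsilon)=\min_\mu\max_\pi\frac{\sum_\tau\pi(\tau)p_s(\tau)/\mu(\tau)}{\max(\mathrm{reg}(s,\pi),\varepsilon)^2}.\tag{1}$$

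This measures how well one search policy can cover all the good policies from $s$. It lies between $\varepsilon^{-2}$ and $K\varepsilon^{-2}$.

Let $\mathcal S^*$ contain the states that can be reached using only optimal actions and that have a suboptimal action. We assume $\mathcal S^*\ne\emptyset$, since otherwise every policy is optimal. With $\Delta_s$ the smallest positive gap at $s$, set

$$T(\mathcal M)=\max_{s\in\mathcal S^*}T_s(\Delta_s)/\rho(s).\tag{2}$$

If only the final transition is random, then $T_s(\varepsilon)$ is the sum of $\max(\mathrm{reg},\varepsilon)^{-2}$ over action sequences. For $H=1$, (2) is the usual bandit complexity.

**The oracle.** Suppose the optimal policy $\pi^*$ is *unique*, meaning that each state it reaches has one optimal action. Let $P_\mu$ be the law of a trial under $\mu$. The static oracle exponent [7, 8] is

$$k^*(\mathcal M)=\sup_\mu\inf_{\mathcal M'}\mathrm{KL}(P'_\mu\,\|\,P_\mu),$$

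where $\mathcal M'$ has the same tree and returns as $\mathcal M$, and $\pi^*$ is not optimal in $\mathcal M'$. By Lemma A.2, no consistent algorithm with a fixed search policy exceeds $k^*(\mathcal M)$, even if that policy was tailored to $\mathcal M$.

We call $\mathcal M$ *$\eta$-noisy* if its leaves can be paired into *coins*. The two leaves of a coin follow the same state-action pair, have returns $1$ (win) and $0$ (loss), and each hold at least a fraction $\eta$ of the coin's probability.

## 3 Limitations of Boltzmann search

A high temperature makes DENTS spread its trials almost evenly over many mediocre action sequences. A low temperature makes it very slow to revisit a good action after unlucky samples. One MDP can exhibit both problems.

**Proposition 3.1.** *For all $A$ and $H$ there is a $\frac14$-noisy MDP $\mathcal M$ with a unique optimal policy such that, for every $\alpha$, $\epsilon$ and bounded $\beta\geq0$,*

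$$k_{\rm DENTS}(\mathcal M)\le\frac{180}{A^{H-1}\,T(\mathcal M)}.$$

*Proof outline.* Two action sequences differ in value by a tiny $\Delta$, and all others are worse by about $\sqrt K\Delta$. We change measure separately for high and low temperatures (Appendix A.5). ∎

A substantially better guarantee therefore needs a different search policy.

## 4 Coverage search

### 4.1 Covers and witnesses

CWTS stores every trajectory in full. Its *empirical MDP* is the stored tree with the empirical transition probabilities, in which each untried action leads to a dummy leaf of return $0$. Hats denote quantities in this MDP, and $\hat G(s,a)=\hat V(s)-\hat Q(s,a)$.

Fix a stored non-terminal state $s$, and drop it from the notation. For an empirical leaf $\tau$ below $s$, let

$$g(\tau)=\sum_{(s',a)\text{ on the path from }s\text{ to }\tau}\hat p(s')\,\hat G(s',a).$$

For each *scale* $x\in\{1,\frac12,\frac14,\dots\}$, define

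$$\mathcal P_x=\{\text{policies }q:\ \widehat{\mathrm{reg}}(q)\le x,\text{ and }q(\tau)=0\text{ whenever }g(\tau)>x\},$$

$$\xi_x=\max\Big(\frac x{16},\frac1K\Big),\qquad F_x(q,\nu)=\sum_\tau\frac{q(\tau)\hat p(\tau)}{\xi_x+\nu(\tau)}.$$

We choose a number $\kappa_x\in\{1,2,4,\dots,2^{\lceil L\rceil}\}$, a *cover* policy $\mu_x$ and a *witness* $q_x\in\mathcal P_x$ such that

$$F_x(q,\kappa_x\mu_x)\le1\quad\text{for all }q\in\mathcal P_x,\tag{3}$$

$$\kappa_x=1,\quad\text{or}\quad F_x(q_x,\kappa_x\mu/2)\ge\tfrac12\ \text{ for all policies }\mu.\tag{4}$$

Such a triple exists. Take the least power of two for which (3) is feasible, noting that $u$ is feasible once $\kappa_x\ge K$. Since $F_x$ is linear in $q$ and convex in $\nu$, the minimax theorem at $\kappa_x/2$ gives (4).

The cover samples the policies that appear to be within $x$ of optimal. The witness samples the part of the tree that makes covering them appear expensive. If that expense is caused by wrong transition estimates, the witness exposes the error.

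Only $O(L)$ of these policies are needed. Let $x_0$ be the largest scale smaller than both $16/K$ and every positive $g(\tau)$. Neither $\mathcal P_x$ nor $\xi_x$ changes below $x_0$, so smaller scales reuse its triple. Group the scales $x\ge x_0$ by the pair $(\xi_x,\kappa_x)$. From each group, keep the cover of the largest scale and the witness of the smallest. As $\mathcal P_x$ grows with $x$, these two policies meet the requirements at every scale of the group. From now on $\mu_x$ and $q_x$ denote the kept policies.

At most $L$ scales have $\xi_x>1/K$, and $\kappa_x$ takes at most $L+2$ values, so there are at most $2L+2$ groups. The **search policy** $\Phi_s$ is the uniform mixture of the kept policies and $u$. It has at most $4L+5\le9L$ components. Outside the stored tree it acts uniformly.

### 4.2 Cover-and-Witness Tree Search

CWTS runs in epochs with $m=1,2,4,\dots$, and never discards data. An epoch has stages $h=0,\dots,H-1$. Stage $0$ has $Hm$ trials, and each later stage has $m$.

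1. A trial of stage $h$ follows the actions committed in this epoch at depths below $h$. From the state $s$ reached at depth $h$, it follows $\Phi_s$, computed from all earlier trials.
2. At the end of the stage, each state $s$ at depth $h$ commits to an action minimising the median of $\hat G(s,a)$. The median is over the empirical MDPs held before each trial of the stage.

We use lower medians, set $\hat G=0$ at unseen states, and break ties in a fixed order. The recommendation $\psi^n$ is the policy committed in the last completed epoch, and is arbitrary before the first epoch ends.

**Theorem 4.1.** *Let $c=2^{-26}$. For every MDP $\mathcal M$ and every $n\geq1$, CWTS satisfies*

$$\mathbb E\,\mathrm{reg}(s_0,\psi^n)\le3S\,n^{2HS}\exp\left(-\frac{c\,n}{T(\mathcal M)\,H^2\log_2A}\right).$$

*Hence a bound $C\exp(-kn)$ holds for every $k<c/(T(\mathcal M)H^2\log_2A)$.*

*Proof outline.* If the empirical gaps at $s$ are misleading, then the true and empirical MDPs are far apart in Hellinger distance under $\Phi_s$ (Lemma A.5). It is exponentially unlikely that this persists for half of a stage (Lemma A.3). ∎

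The same trials give gap-free guarantees. Consider stage $0$ of the last completed epoch, and let $\tilde V^n$ be the median of $\hat V(s_0)$ over that stage. Record one empirically optimal deterministic policy before each of its trials. Among these, let $\tilde\psi^n$ minimise the median of $\widehat{\mathrm{reg}}(s_0,\cdot)$ over the stage.

**Theorem 4.2.** *For every MDP, every $n\geq1$ and every $\varepsilon\in(0,1]$,*

$$\Pr\Big(|\tilde V^n-V^*(s_0)|\ge\tfrac\varepsilon4\ \text{ or }\ \mathrm{reg}(s_0,\tilde\psi^n)\ge\tfrac{3\varepsilon}2\Big)\le3n^{2HS}\exp\left(-\frac{c\,n}{T_{s_0}(\varepsilon)\,H\log_2A}\right).$$

*Proof outline.* Apply the same two lemmas at the root (Appendix A.4). ∎

Together these theorems give both conclusions of [1, Theorem 4.2] with explicit exponents. Neither requires a unique optimal policy.

### 4.3 Computing the search policy

For $\kappa=1,2,4,\dots$, solve the convex-linear game $F_x(q,\kappa\mu)$ to duality gap $\frac12$, and test (3) by linear programming. Stop at the first success, using $u$ once $\kappa\ge K$. The maximiser from the preceding game then satisfies (4). The ellipsoid method solves these games in polynomial time, and $\log(1/x_0)$ is polynomial in the input size. A trial therefore takes time polynomial in $A$, $H$ and the bit size of the stored tree.

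### 4.4 Limitations and benefits

CWTS has three main drawbacks: (1) a trial costs far more computation than a DENTS trial; (2) the constant $c$ is small and the prefactor is large, so our improvement concerns the exponent and implies no advantage at small budgets; (3) the range of returns must be known. We report no experiments.

Its benefits are: (1) it needs no temperature, budget, gap or target accuracy; (2) it needs no prior knowledge of the tree; (3) its exponent depends on the number of states only through $T(\mathcal M)$.

## 5 Results on optimality

The complexity $T$ ignores some structure that the oracle can use. For example, a rare subtree may be unable to repair a large gap above it. Adding $O(L)$ policies to each $\Phi_s$ accounts for this. We call the resulting algorithm CWTS$^+$. The added policies are defined by a minimax problem, and we do not claim that they can be computed efficiently.

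**Theorem 5.1.** *CWTS$^+$ satisfies Theorems 4.1 and 4.2 with $c/2$ in place of $c$. Without knowing $\eta$, on every $\eta$-noisy MDP with a unique optimal policy it also achieves*

$$k_{\rm CWTS^+}(\mathcal M)\ge\frac{2^{-36}\,\eta^3\,k^*(\mathcal M)}{H^2\log_2A}.$$

*Proof outline.* Where the local oracle exponent is below $K^{-3}$, it is $O(1/T_s(\Delta_s))$ for fixed $\eta$. Above that level there are only $O(L)$ dyadic ranges, and two extra policies handle each (Appendix A.6). ∎

**Theorem 5.2.** *For all $A$, $H$ and every algorithm, even one told $n$ in advance, there is a $\frac14$-noisy MDP $\mathcal M$ with a unique optimal policy such that*

$$k_{\rm alg}(\mathcal M)\le\frac{1760}{H^2\log A}\,\min\left(\frac1{T(\mathcal M)},\ 32\,k^*(\mathcal M)\right).$$

*Proof outline.* We attach $\lceil H/2\rceil$ bandit problems, each with about $A^{H/2}$ arms, to a chain of increasingly rare states. Each forces a loss of order $H\log A$, and they compete for the same trials (Appendix A.7). ∎

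So the exponent in Theorem 4.1 is the best possible guarantee of the form $1/(T\,f(A,H))$, up to a universal constant. On $\frac14$-noisy MDPs, the optimal loss against the oracle is $\Theta(H^2\log A)$.

## 6 Related work

UCT [2] and MENTS [3] are the precursors of BTS and DENTS [1]. BRUE [4] also has exponentially decaying simple regret, but its guaranteed exponent shrinks exponentially with the horizon. Li, Nguyen and Jun [13] obtain instance-dependent fixed-budget bounds for max-min trees of depth two.

The closest results concern bandits. Sequential Halving [5] loses a logarithmic factor, which Carpentier and Locatelli [6] proved necessary. Each level of our lower bound uses their construction. Degenne [7] studies the loss against the static oracle, and Zhao et al. [11] obtain anytime guarantees at all accuracies. Komiyama and coauthors [9, 10] relate the optimal exponent to a one-shot game in which the allocation depends on the empirical model. We adopt that viewpoint. Grouping scales by $\kappa_x$ is related to the halving of design values for linear bandits by Katz-Samuels et al. [12], where the features are known.

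For MDPs, instance-dependent results mostly concern fixed confidence [14, 15, 16], and (1) is a state-wise version of the design complexity of Wagenmaker and Jamieson [15]. Balagopalan et al. [17] convert fixed-confidence algorithms into fixed-budget ones at the cost of logarithmic factors, which does not identify the optimal loss. Hu, Hu and Zhou [18] compute the exponent of a fixed behaviour policy in discounted MDPs. They assess adaptive methods through their limiting sampling policies, whereas we bound the error probability of the adaptive search itself.

Several tools come from other work. The objective $F_x$ resembles the $L_1$-coverage of Amortila, Foster and Krishnamurthy [19], and $g$ resembles the return gaps of Dann et al. [22]. Bounding cumulative Hellinger error through sequential likelihoods is standard, and is central to Foster et al. [20]. Comparing two independent draws from a prior, as in Lemma A.8, is familiar from analyses of Thompson sampling [23].

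## 7 Conclusion

We replaced the unspecified exponent of Boltzmann search by an explicit one that is optimal up to a universal constant in terms of $T$, $A$ and $H$. Not knowing the MDP costs a factor $\Theta(H^2\log A)$, while BTS and DENTS can lose a factor exponential in $H$. It remains open whether cheap local backups can achieve the same exponent, and how far the prefactor can be reduced.

## Appendix A: Proofs

The proofs appear in the following order:

1. Section A.1 gives two general inequalities.
2. Section A.2 bounds the estimation error accumulated by any search.
3. Section A.3 analyses $\Phi_s$ for a fixed empirical MDP.
4. Section A.4 combines these to prove Theorems 4.1 and 4.2.
5. Sections A.5 to A.7 prove Proposition 3.1 and Theorems 5.1 and 5.2.

### A.1 Preliminaries

For a stored state $s$ and a policy $\mu$ from $s$, define the squared Hellinger distance

$$D_\mu=\sum_\tau\mu(\tau)\Big(\sqrt{p_s(\tau)}-\sqrt{\hat p_s(\tau)}\Big)^2=2-2\sum_\tau\mu(\tau)\sqrt{p_s(\tau)\hat p_s(\tau)}.$$

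The sums run over true and dummy leaves, with $p_s=0$ on dummy leaves and $\hat p_s=0$ on unseen ones. The distance $D_\mu$ is linear under mixing, and depends only on the restriction of $\mu$ to the stored tree. If $s$ is unseen, we set $\hat p_s=0$ and $D_\mu=2$.

**Lemma A.1.** *Let $P,P'$ be distributions on a finite set, let $f$ take values in $[0,1]$, and let $\nu\ge0$ be any weights. Then*

$$|\mathbb E_Pf-\mathbb E_{P'}f|\le\sum\frac{P}{1+\nu}+\sum\nu\,(\sqrt P-\sqrt{P'})^2.$$

*Proof.* The left side is at most $\sum(P-P')_+$. Where $P>P'$, put $d=\sqrt P-\sqrt{P'}$. By the AM-GM inequality,

$$P-P'=2\sqrt P\,d-d^2\le\frac P{1+\nu}+(1+\nu)d^2-d^2.\qquad∎$$

**Lemma A.2.** *Let $\mathcal M$ and $\mathcal M'$ share a tree and returns. Suppose that, under $\mathcal M'$, the probability that $\psi^n$ is suboptimal for $\mathcal M$ tends to one. Then*

$$k_{\rm alg}(\mathcal M)\le\liminf_n\frac1n\sum_{s,a}\mathbb E'[N(s,a)]\ \mathrm{KL}\big(p'(\cdot|s,a)\,\|\,p(\cdot|s,a)\big).$$

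*Proof.* By the chain rule, the sum is the divergence between the laws of the two runs. Let $E$ be the event that $\psi^n$ is suboptimal for $\mathcal M$. By data processing, the divergence is at least $\Pr'(E)\log(1/\Pr(E))-\log2$. There are finitely many deterministic policies, so the expected regret in $\mathcal M$ is at least a positive constant times $\Pr(E)$. ∎

For $\delta\le\frac14$, the inequality $\mathrm{KL}\le\chi^2$ gives

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12-\delta)\,\|\,\mathrm{Ber}(\tfrac12+\delta)\big)\le\frac{4\delta^2}{\frac14-\delta^2}\le22\delta^2.\tag{5}$$

### A.2 The search process

Fix a non-terminal state $s$. Given the earlier trials, let $w_t$ be the probability that trial $t$ reaches $s$. Let $D_t$ be the distance at $s$ between the true MDP and the empirical MDP held before trial $t$, under the policy which that trial follows conditionally on reaching $s$.

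**Lemma A.3.** *For any search and any $y>0$,*

$$\Pr\Big(\sum_{t\le n}w_tD_t\ge y\Big)\le3n^{2HS}e^{-y/2}.$$

*Proof.* Let $X_t=1$ if trial $t$ misses $s$. Otherwise let $X_t=1/n+\sqrt{\hat p_s(\tau_t)/p_s(\tau_t)}$, where $\tau_t$ is its leaf and $\hat p_s$ is the estimate before the trial. Then

$$\mathbb E[X_t\mid\text{past}]\le1+\tfrac1n-\tfrac12w_tD_t\le\exp\big(\tfrac1n-\tfrac12w_tD_t\big),$$

and so $\mathbb E\big[\prod_tX_te^{w_tD_t/2}\big]\le e$. By Markov's inequality, it suffices to show that $\prod_tX_t\ge n^{-2HS}$ always holds.

Call a trial through $s$ *new* if its leaf was unseen, and *old* otherwise. The new trials contribute at least $n^{-S}$ to the product.

Consider a pair $(s',a)$ at or below $s$, with $\ell$ leaves under it. Suppose $b_i$ old trials move from it to its $i$th successor, which has probability $p_i$, and put $b=\sum_ib_i$. We bound the product of the empirical probabilities assigned to these transitions.

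The first visit to a successor is new, so the numerators multiply to at least $\prod_ib_i!$. The denominators are distinct positive integers no larger than $\min(n,b+\ell)$, so they multiply to at most $b!\,n^\ell$. Also $\prod_ip_i^{b_i}\le\prod_ib_i!/b!$, because a multinomial probability is at most one. The ratio of the empirical product to the true product is therefore at least $n^{-\ell}$.

The numbers $\ell$ sum to at most $HS$ over all pairs. Hence $\prod_tX_t\ge n^{-S-HS/2}\ge n^{-2HS}$. ∎

### A.3 Results for a single state

Fix a stored state $s$ and drop it from the notation. Give each empirical pair $(s',a)$ the *cost* $\hat p(s')\hat G(s',a)$. Telescoping the Bellman equations shows that $\widehat{\mathrm{reg}}(\pi)$ is the total cost of the pairs that $\pi$ reaches. Consequently,

$$\widehat{\mathrm{reg}}(\pi)\le x\ \Longrightarrow\ \pi\in\mathcal P_x.\tag{6}$$

The next lemma is an approximate converse.

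**Lemma A.4.** *For each $q\in\mathcal P_x$ there are deterministic policies $\pi_j$ with $\widehat{\mathrm{reg}}(\pi_j)\le2x$, and weights $\theta_j\ge0$ with $\sum_j\theta_j\le2$, such that $q(\tau)\le\sum_j\theta_j\pi_j(\tau)$ on every empirical leaf.*

*Proof.* Write $q$ as a mixture of deterministic policies, and let $\pi$ have positive weight in it. Every leaf of $\pi$ has $g\le x$. List these leaves in depth-first order as $\tau_1,\tau_2,\dots$. Let $C_i$ be the cost of the union of the paths to $\tau_1,\dots,\tau_i$. Splitting the list according to $\lfloor C_i/x\rfloor$ gives at most $1+\widehat{\mathrm{reg}}(\pi)/x$ consecutive blocks.

Consider a block $\tau_i,\dots,\tau_j$. By the depth-first order, each pair on its paths either lies on the path to $\tau_i$ or first appears after index $i$. These paths therefore have total cost at most $g(\tau_i)+C_j-C_i\le2x$. The policy that follows $\pi$ on them, and is empirically greedy elsewhere, reaches every leaf of the block and has empirical regret at most $2x$.

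Give each block policy the weight of $\pi$. The total weight is at most $1+\widehat{\mathrm{reg}}(q)/x\le2$. ∎

**Lemma A.5.** *Let $\varepsilon\in(0,1]$, and suppose $D_{\Phi_s}\le2^{-21}/(L\,T_s(\varepsilon))$. Then $|\hat V-V^*|<\varepsilon/4$, and every deterministic $\pi$ satisfies*

$$|\mathrm{reg}(\pi)-\widehat{\mathrm{reg}}(\pi)|<\tfrac12\max(\widehat{\mathrm{reg}}(\pi),\varepsilon).\tag{7}$$

*Proof.* Write $T=T_s(\varepsilon)\ge\varepsilon^{-2}$, and let $\mu^\circ$ attain the minimum in (1). Since $\Phi_s$ has at most $9L$ components, each has distance at most $r=2^{-17}/T$. We prove the following claim by downward induction over the scales $x\ge\varepsilon$:

$$\widehat{\mathrm{reg}}(\pi)\le x\ \Longrightarrow\ |V^\pi-\hat V^\pi|\le x/8.\tag{8}$$

*Step 1: if $\widehat{\mathrm{reg}}(\pi)\le2x$, then $\mathrm{reg}(\pi)\le3x$.* This is trivial for $x=1$. Otherwise, apply (8) at the larger scales. A policy with $\widehat{\mathrm{reg}}\le2x$ has value error at most $x/4$, and any other policy has value error below $\widehat{\mathrm{reg}}/4$. Thus $V^*\le\hat V+x/4$, and $\mathrm{reg}(\pi)\le2x+x/2$.

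*Step 2: $\kappa_x\le288Tx^2$.* By Step 1 and (1), each policy supplied by Lemma A.4 has $\sum\pi_jp/\mu^\circ\le9Tx^2$. Summing over empirical leaves gives $\sum q_xp/\mu^\circ\le18Tx^2$.

Suppose $\kappa_x>1$. Using (4) and $\hat p\le2p+2(\sqrt p-\sqrt{\hat p})^2$, we obtain

$$\frac12\le F_x\Big(q_x,\frac{\kappa_x\mu^\circ}2\Big)\le\frac4{\kappa_x}\sum\frac{q_xp}{\mu^\circ}+\frac{2D_{q_x}}{\xi_x}\le\frac{72Tx^2}{\kappa_x}+\frac{32r}x.$$

Since $r\le2^{-17}x^2$, the last term is below $\frac14$, and the bound follows. If $\kappa_x=1$, it holds because $Tx^2\ge1$.

*Step 3: (8) holds at $x$.* Let $\widehat{\mathrm{reg}}(\pi)\le x$. Apply Lemma A.1 with $P=\pi\hat p$, $P'=\pi p$ and $\nu=(16/x)(\kappa_x\mu_x+u)$. We have $x/16+u(\tau)\ge\xi_x$, so (6) and (3) give

$$|V^\pi-\hat V^\pi|\le\frac x{16}F_x(\pi,\kappa_x\mu_x)+\frac{16}x(\kappa_xD_{\mu_x}+D_u)\le\frac x{16}+\frac{16\cdot289}{2^{17}}\,x\le\frac x8.$$

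This completes the induction. For any $\pi$, taking the smallest scale that is at least $\max(\widehat{\mathrm{reg}}(\pi),\varepsilon)$ gives

$$|V^\pi-\hat V^\pi|<\tfrac14\max(\widehat{\mathrm{reg}}(\pi),\varepsilon).$$

Applying this to an optimal policy and to an empirically optimal policy shows $|\hat V-V^*|<\varepsilon/4$. Adding the two errors gives (7). ∎

### A.4 CWTS results

The bounds of Section 4 exceed one until the first epoch ends. If the last completed epoch has parameter $m$, then $n<8Hm$. Each of its stages therefore has more than $n/(8H)$ trials, and stage $0$ has more than $n/8$.

**Lemma A.6.** *Run the procedure of Section 4.2 with any search policies $\Phi_s$. Suppose each $s\in\mathcal S^*$ has constants $r_s\in(0,2)$ and $z_s$ with the following property: whenever $D_{\Phi_s}\le r_s$, optimal actions have $\hat G(s,a)\le z_s$ and suboptimal actions have $\hat G(s,a)>z_s$. Then, after the first epoch,*

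$$\mathbb E\,\mathrm{reg}(s_0,\psi^n)\le3Sn^{2HS}\exp\Big(-\frac n{32H}\min_{s\in\mathcal S^*}\rho(s)r_s\Big).$$

*Proof.* If $\psi^n$ is suboptimal, it reaches some $s\in\mathcal S^*$ and takes a suboptimal action there. During the stage that committed this action, $w_t=\rho(s)$ and $D_t=D_{\Phi_s}$.

If more than half of that stage's trials had $D_t\le r_s$, the threshold $z_s$ would separate the medians, and an optimal action would have been chosen. Hence $\sum_tw_tD_t\ge n\rho(s)r_s/(16H)$. Apply Lemma A.3, a union bound over $s$, and $\mathrm{reg}\le1$. ∎

**Proof of Theorem 4.1.** Apply Lemma A.5 with $\varepsilon=\Delta_s$. By (7), an optimal policy from $s$ has $\widehat{\mathrm{reg}}<\Delta_s/2$. Also, any policy with $\widehat{\mathrm{reg}}\le\Delta_s/2$ has $\mathrm{reg}<\Delta_s$, so it starts with an optimal action.

Now $\hat G(s,a)$ is the least empirical regret of a policy starting with $a$. Lemma A.6 therefore applies with $z_s=\Delta_s/2$ and $r_s=2^{-21}/(LT_s(\Delta_s))$. ∎

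**Proof of Theorem 4.2.** Call a trial of stage $0$ *good* if the hypothesis of Lemma A.5 holds at $s_0$. By Lemma A.3, more than half of the trials are good, except with the stated probability. In that case $|\tilde V^n-V^*(s_0)|<\varepsilon/4$.

By (7), the policy recorded at a good trial has $\mathrm{reg}<\varepsilon/2$. By (7) again, it has $\widehat{\mathrm{reg}}<\varepsilon$ at every good trial. So the median empirical regret of $\tilde\psi^n$ is below $\varepsilon$. Some good trial then has $\widehat{\mathrm{reg}}(\tilde\psi^n)<\varepsilon$, and (7) gives $\mathrm{reg}(\tilde\psi^n)<3\varepsilon/2$. ∎

### A.5 DENTS results

**Proof of Proposition 3.1.** Take the complete $A$-ary tree of depth $H$, with deterministic transitions except that the last action flips a coin. Call its $K$ action sequences *arms*.

Arm 1 wins with probability $\frac12+\Delta$. Arm 2 differs from it only in the last action, and wins with probability $\frac12$. All other arms win with probability $\frac12-\gamma$, where $\gamma=\sqrt K\Delta$. Choose $\Delta$ so small that $\gamma\le\frac14$ and $e^{-1/(4H\gamma)}\le\Delta^2/K$. Then

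$$T(\mathcal M)\le2/\Delta^2+K/\gamma^2=3/\Delta^2.$$

Let $\mathcal M'$ be obtained by lowering the win probability of arm 1 below $\frac12$, and run DENTS on $\mathcal M'$. Its scores are bounded, so its action probabilities are bounded below. Almost surely every node is visited infinitely often and $\hat Q$ converges to the optimal values of $\mathcal M'$. DENTS eventually recommends arm 2, so Lemma A.2 applies.

In a subtree containing neither special arm, induction from the leaves shows that the search policy tends to the uniform one. Its entropy values therefore tend to the largest values possible at their depths.

*Case 1: $\alpha\ge H\gamma$.* Lower arm 1 to $\frac12-\Delta$. Consider any of the first $H-1$ states on its path. As $\beta$ is bounded and non-negative, the score of the path action exceeds each other score by at most $\gamma+o(1)$. That action has probability at most $e^{\gamma/\alpha}/A+o(1)$.

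By bounded convergence, arm 1 receives an expected fraction at most $eA^{1-H}+o(1)$ of the trials. Lemma A.2 and (5) give $k_{\rm DENTS}\le60\Delta^2A^{1-H}$.

*Case 2: $\alpha<H\gamma$.* Lower arm 1 to $\frac14$. The last actions of arms 1 and 2 have equal limiting entropy values. Arm 1 therefore has probability at most $e^{-1/(4\alpha)}+o(1)\le\Delta^2/K+o(1)$. The divergence of its coin is below one, so $k_{\rm DENTS}\le\Delta^2/K$.

In both cases $k_{\rm DENTS}\le60\Delta^2A^{1-H}\le180A^{1-H}/T(\mathcal M)$. ∎

### A.6 Oracle results

Let $\mathcal M$ be $\eta$-noisy with unique optimal policy $\pi^*$. Fix $s\in\mathcal S^*$ and write $p=p_s$.

A *tilt* $p'$ redistributes probability within each coin below $s$, and may contain zeros. It is *confusing* if some deterministic rival, differing from $\pi^*$ at a state that $\pi^*$ reaches from $s$, is at least as good as $\pi^*$ under $p'$. Define

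$$k_s=\max_\mu\ \min_{p'\text{ confusing}}\ \sum_\tau\mu(\tau)\Big(\sqrt{p(\tau)}-\sqrt{p'(\tau)}\Big)_+^2\ \in(0,1].$$

We call the sum the *price* of $p'$ under $\mu$. We first show that

$$k^*(\mathcal M)\le4\rho(s)k_s/\eta.\tag{9}$$

Suppose a coin has masses $a,b$, and a tilt lowers $a$ to $a'$. Its contribution to the $\chi^2$ divergence is

$$(a-a')^2\Big(\frac1a+\frac1b\Big)\le\frac{(a-a')^2}{\eta a}\le\frac4\eta\big(\sqrt a-\sqrt{a'}\big)^2.$$

So for every search policy, some confusing tilt has divergence at most $4\rho(s)k_s/\eta$. Mix it with an arbitrarily small amount of the tilt in which the coins of $\pi^*$ win with probability $\frac14$ and all others with probability $\frac34$. All probabilities become positive and the rival becomes strictly better. Continuity gives (9).

**Lemma A.7.** *If $k_s\le K^{-3}$, then $T_s(\Delta_s)\le108/(\eta^2k_s)$.*

*Proof.* Let $\mu$ attain $k_s$, and put $\mu'=(\mu+u+\pi^*)/3$. Fix $\pi$, and let $\Delta=\mathrm{reg}(s,\pi)$ and $\chi=\sum\pi p/\mu'\le3K$. Let $B$ contain the losing leaves reached by $\pi$ but not by $\pi^*$, and put $\chi_B=\sum_Bp/\mu'$. Shared leaves have $\mu'\ge\frac13$, so $\chi\le3+\chi_B/\eta$. We claim that

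$$\chi_B\ge\eta\ \Longrightarrow\ \chi\le27\Delta^2/(\eta^2k_s).\tag{10}$$

If $\Delta\ge\eta/(3K)$, this follows from $\chi\le3K$ and $k_s\le K^{-3}$.

Otherwise, move a fraction $\delta_\tau=\Delta/(\chi_B\mu'(\tau))\le1$ of the mass of each $\tau\in B$ to its winning partner. This raises $V^\pi$ by $\Delta$ and leaves $V^{\pi^*}$ unchanged, so the tilt is confusing. Since $1-\sqrt{1-\delta}\le\delta$ and $\mu\le3\mu'$,

$$k_s\le\sum_B\mu p\,\delta_\tau^2\le3\Delta^2/\chi_B.$$

Then $\chi\le4\chi_B/\eta\le12\Delta^2/(\eta k_s)$, which proves (10).

If $\chi_B<\eta$, then $\chi\le4$. Finally, the policy that takes an action of gap $\Delta_s$ and then acts optimally has $\chi_B\ge\eta$ and $\chi\ge1$. So (10) gives $\Delta_s^{-2}\le27/(\eta^2k_s)$. Substituting $\mu'$ into (1) completes the proof. ∎

For large $k_s$ we use a different argument. Fix the empirical MDP at $s$ and an empirically optimal action $\hat a$. Let $\mathcal C(\hat a,r)$ be the class of MDPs rooted at $s$ that contain the stored subtree, are $\eta$-noisy for some $\eta>0$, have a unique optimal policy not starting with $\hat a$, and have $k_s\ge r$. Write $D_\lambda(\mathcal M)$ for the distance between $\mathcal M$ and the empirical MDP under a policy $\lambda$.

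**Lemma A.8.** *Some policy $\lambda$ has $D_\lambda(\mathcal M)\ge r/12$ for every $\mathcal M\in\mathcal C(\hat a,r)$.*

*Proof.* Suppose not. Policies on the stored tree form a polytope, on which each $D_\lambda(\mathcal M)$ is affine. By compactness and the minimax theorem, there is a finitely supported prior on the class with $\mathbb E D_\lambda(\mathcal M)<r/12$ for all $\lambda$.

Draw $\mathcal M_1,\mathcal M_2$ independently from it. Let $p_i$ be their leaf probabilities, $\pi_i$ their optimal policies, and $\mu_i$ policies attaining their values of $k_s$. Let $\hat\pi$ be empirically optimal and start with $\hat a$. By independence, some pair satisfies

$$Z=\sum_{(i,j)\in\{(1,2),(2,1)\}}\big(D_{\mu_i}(\mathcal M_j)+D_{\pi_i}(\mathcal M_j)+D_{\hat\pi}(\mathcal M_j)\big)<r/2.$$

Treat the unstored states of the two MDPs as distinct. Extend each $\pi_i$ to agree with the other on the other's unstored states, and extend the remaining policies arbitrarily. This changes no distance.

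*Case 1: $\pi_1$ and $\pi_2$ differ at a state that both reach.* That state is stored, so it belongs to both MDPs. Let $B_i$ be the losing leaves of either MDP that $\pi_i$ reaches and the other policy does not. By symmetry, assume $p_2(B_2)\le p_1(B_1)$.

Tilt $\mathcal M_1$ by lowering $p_1$ to $\min(p_1,p_2)$ on $B_2$. Now $\pi_2$ loses no more often than $\pi_1$, so the tilt is confusing. Since $\mu_1\le1=\pi_2$ on $B_2$, its price under $\mu_1$ is at most

$$\sum_{B_2}\mu_1(\sqrt{p_1}-\sqrt{p_2})^2\le2D_{\pi_2}(\mathcal M_1)+2D_{\mu_1}(\mathcal M_2)\le2Z.$$

*Case 2: $\pi_1$ and $\pi_2$ reach the same leaves.* The policies $\hat\pi$ and $\pi_1$ share no coin, because their first actions differ. Tilt $\mathcal M_1$ by lowering $p_1$ to $\min(p_1,\hat p)$ on the losing leaves of $\hat\pi$ and the winning leaves of $\pi_1$.

The tilted value of $\pi_1$ is at most $\hat V^{\pi_1}\le\hat V$, and that of $\hat\pi$ is at least $\hat V$. The tilt is therefore confusing. Its price is at most

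$$D_{\hat\pi}(\mathcal M_1)+D_{\pi_1}(\mathcal M_1)=D_{\hat\pi}(\mathcal M_1)+D_{\pi_2}(\mathcal M_1)\le Z.$$

In both cases a confusing tilt has price below $r$ under $\mu_1$, a contradiction. ∎

**Definition of CWTS$^+$.** At $s$, choose two empirically optimal actions, or the only one if it is unique. For each chosen action and each $r\in\{2^{-j}:0\le j\le\lceil3L\rceil\}$, take the policy from Lemma A.8. This gives at most $10L$ policies. Let $\Phi_s^+$ follow $\Phi_s$ with probability $\frac12$, and a uniformly chosen one of these policies otherwise. CWTS$^+$ uses $\Phi_s^+$ in place of $\Phi_s$.

**Proof of Theorem 5.1.** The first claim follows from $D_{\Phi_s}\le2D_{\Phi_s^+}$. For the second, we verify the hypothesis of Lemma A.6 with $r_s=2^{-29}\eta^2k_s/L$. Suppose $D_{\Phi_s^+}\le r_s$.

If $k_s\le K^{-3}$, Lemma A.7 gives $D_{\Phi_s}\le2^{-21}/(LT_s(\Delta_s))$. We take $z_s=\Delta_s/2$, as in Theorem 4.1.

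Otherwise, some listed $r$ lies in $(k_s/2,k_s]$. Every added policy has distance at most $20Lr_s<r/12$. By Lemma A.8, no chosen action is suboptimal. So $\pi^*(s)$ is the only empirically optimal action, and we take $z_s=0$.

Lemma A.6 and (9) now give an exponent of at least

$$\min_{s\in\mathcal S^*}\frac{2^{-34}\eta^2\rho(s)k_s}{HL}\ge\frac{2^{-36}\eta^3k^*(\mathcal M)}{HL}.\qquad∎$$

### A.7 Lower bound

In this section $\mu(s)$ and $\mu(\tau)$ are products of action probabilities from the root, and $\mu_s(\tau)=\mu(\tau)/\mu(s)$.

**Lemma A.9.** *Let $\mathcal M$ have a unique optimal policy. Suppose a policy $\mu$ satisfies*

$$\sum_\tau\frac{\pi(\tau)p_s(\tau)}{\mu(\tau)}\le B\,\rho(s)\max(\mathrm{reg}(s,\pi),\Delta_s)^2\tag{11}$$

*for all $s\in\mathcal S^*$ and all $\pi$ started at $s$. Then $T(\mathcal M)\le B$ and $k^*(\mathcal M)\ge1/(32B)$.*

*Proof.* The first claim holds because $\mu_s\ge\mu$.

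Suppose $\pi$ beats $\pi^*$ in $\mathcal M'$. It must then beat $\pi^*$ from one of their first states of disagreement, say $s$. We have $s\in\mathcal S^*$ and $\Delta:=\mathrm{reg}(s,\pi)\ge\Delta_s$. Let $D$ be the squared Hellinger distance between $\mathcal M$ and $\mathcal M'$ from $s$ under $\mu_s$.

Apply Lemma A.1 with $\nu=t\mu_s$, use (11), and optimise over $t>0$. This shows that the values of $\pi$ and $\pi^*$ at $s$ each change by at most $2\Delta\sqrt{B\mu(s)\rho(s)D}$. The two changes total at least $\Delta$, so $\mu(s)\rho(s)D\ge1/(16B)$.

Put $a=1-D/2\in[0,1]$. The divergence is at least the squared Hellinger distance, and keeping only the leaves below $s$ gives

$$\mathrm{KL}(P'_\mu\|P_\mu)\ge\mu(s)\Big(\rho(s)+\rho'(s)-2a\sqrt{\rho(s)\rho'(s)}\Big)\ge\mu(s)\rho(s)(1-a^2)\ge\frac{\mu(s)\rho(s)D}2\ge\frac1{32B}.\qquad∎$$

**Proof of Theorem 5.2.** Set

$$m=\lceil H/2\rceil,\qquad J=(A-1)A^{m-1},\qquad\theta=\frac1{4J^2},\qquad\delta_j=\frac j{4J}.$$

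*The MDPs.* The MDP $\mathcal M_0$ has a chain of states $y_0,\dots,y_{m-1}$, with root $y_0$. At $y_h$, the action *continue* moves to $y_{h+1}$ with probability $\theta$, and otherwise ends with a fair coin. At $y_{m-1}$ it always ends with a fair coin.

The other $A-1$ actions at $y_h$ begin deterministic $A$-ary trees, giving $J$ action sequences of length $m$. These are the *arms* $(h,1),\dots,(h,J)$. Arm $(h,j)$ ends with a coin of win probability $\frac12-\delta_j$. Trajectories have at most $2m-1\le H$ actions.

The MDP $\mathcal M_{h,i}$ raises the win probability of arm $(h,i)$ to $\frac12+\delta_i$. All these MDPs are $\frac14$-noisy. The unique optimal policy always continues in $\mathcal M_0$, and aims for arm $(h,i)$ in $\mathcal M_{h,i}$.

*Their complexity.* Fix $(h,i)$ and put $b=i/(\theta^h\delta_i^2)=16J^2/(i\theta^h)$. We verify (11) for $\mathcal M_{h,i}$ with $B_{h,i}=10b$.

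A deterministic policy either always continues or aims for one arm. Give these policies the weights

$$\omega_\infty=\omega_{h,i}=\frac1{\theta^h\delta_i^2},\qquad\omega_{l,j}=\frac{\theta^l}{(\theta^h\delta_i+\theta^l\delta_j)^2}\quad\text{for }(l,j)\ne(h,i).$$

The first two weights total at most $2b$. The rest of level $h$ totals at most $16J^2\theta^{-h}\sum_{j\geq1}(i+j)^{-2}\le b$. Levels $l<h$ total at most $64J^2\theta^{1-h}\le b$. Levels $l>h$ total at most $2J\theta/(\theta^h\delta_i^2)\le b$. So the total weight $W$ is at most $5b$. Let $\mu$ mix the policies in proportion to their weights.

A state $s\in\mathcal S^*$ either has $\rho(s)=\theta^h$ and $\Delta_s\ge\delta_i$, or equals $y_l$ with $l<h$ and has $\Delta_s\ge\delta_1$. In both cases

$$\rho(s)\Delta_s\ge\theta^h\delta_i,\qquad\rho(s)\Delta_s^2\ge\theta^h\delta_i^2.\tag{12}$$

Let $\pi$ start at $s$ and aim for arm $(l,j)$, and put $\Gamma=\rho(s)\max(\mathrm{reg}(s,\pi),\Delta_s)$. Then

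$$\rho(s)\sum_\tau\frac{\pi(\tau)p_s(\tau)}{\mu(\tau)}\le W\left(\frac{\rho(s)}{\omega_\infty}+\frac{\theta^l}{\omega_{l,j}}\right),$$

and the second term is absent if $\pi$ always continues.

The first term is at most $\Gamma^2$ by (12). So is the second: for $(l,j)=(h,i)$ this follows from (12), and otherwise from $\rho(s)\,\mathrm{reg}(s,\pi)=\theta^h\delta_i+\theta^l\delta_j$. Since $2W\le10b$, this proves (11).

*The shared budget.* If $k_{\rm alg}(\mathcal M_0)=0$, then $\mathcal M_0$ proves the theorem. Otherwise, under $\mathcal M_0$ the algorithm recommends always continuing with probability tending to one. That policy is suboptimal in every $\mathcal M_{h,i}$.

Let $N(h,i)$ count the plays of arm $(h,i)$. With $N(y_m)=0$,

$$\sum_i\frac{\mathbb E_0N(h,i)}{\theta^h}+\frac{\mathbb E_0N(y_{h+1})}{\theta^{h+1}}\le\frac{\mathbb E_0N(y_h)}{\theta^h}.$$

Summing over $h$ shows that the numbers $z_{h,i}=\liminf_n\mathbb E_0N(h,i)/(n\theta^h)$ total at most one. Lemma A.2 and (5) give

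$$k_{\rm alg}(\mathcal M_{h,i})\le22\delta_i^2\theta^hz_{h,i}=\frac{220\,i\,z_{h,i}}{B_{h,i}}.$$

Since $J+1\ge A^{m/2}$, we have $\sum_{h,i}1/i\ge m\log(J+1)\ge(H^2\log A)/8$. Some pair therefore has $i\,z_{h,i}\le8/(H^2\log A)$, and for this pair

$$k_{\rm alg}(\mathcal M_{h,i})\le\frac{1760}{B_{h,i}\,H^2\log A}.$$

Lemma A.9 gives $1/B_{h,i}\le\min\big(1/T(\mathcal M_{h,i}),\,32k^*(\mathcal M_{h,i})\big)$, which completes the proof. ∎
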